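\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{enumerate}

\def\R{\mathbb{R}}
\def\le{\leqslant}  \def\ge{\geqslant}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}
\title{Optimality of vertical ascent in the spatial Goddard problem with characteristic velocity below the circular speed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximal height attainable by a rocket with steerable thrust,
starting from a nonrotating spherical planet with Newtonian gravity and an
atmosphere. The mass may vary and the time may be limited. We assume that the
engine can always carry the surface weight of the rocket, that there is no lift,
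and that the ratio of drag to speed is nondecreasing in the speed and
nonincreasing in the height. We prove that, if the characteristic velocity of
the rocket is less than the circular speed at the surface, then every flight
other than a vertical ascent is strictly surpassed by a vertical ascent. The
circular speed cannot be replaced here by $1.25$ times that speed. If, in
addition, the mass is omitted from the dynamics, the thrust exceeds the weight,
and the above ratio is smooth and convex in the speed, then the spatial problem
reduces exactly to a convex one, and it has exactly one ascending vertical
extremal, which is its only solution. Finally, in vacuum, with free time and a
constant thrust-to-weight bound $a\ge4$, vertical ascent is the cheapest way to
reach $\rho$ planetary radii from the centre if $\rho^2\le a-1$, and is not if
$\rho^2\ge a+3$.
\end{abstract}

\section{Introduction}

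The subject of this paper is the problem
\begin{equation}\label{probl}
\left\{
\begin{aligned}
&\dot x=v, && x(0)=e_0, && |x(t_1)|\to\max,\\
&\dot v=u-k(|v|,|x|,w)\,v-x/|x|^3, && v(0)=0, && t_1\le T,\\
&\dot w=|u|, && w(0)=0, && w(t_1)\le\Lambda,\\
&|u|\le a(w),\qquad |x|\ge1 .
\end{aligned}
\right.
\end{equation}
The vectors $x,v,u\in\R^3$ are the position, the velocity and the thrust
acceleration of a rocket, and $|e_0|=1$. The planet does not rotate. Its radius
and its surface gravity are taken as units, so \emph{the circular speed at the
surface equals $1$}. The variable $w$ is the characteristic velocity already
spent, $\Lambda>0$ is its total supply, and $0<T\le\infty$. The resistance
decelerates a rocket of speed $\sigma$ at distance $r$ from the centre by
$\varphi(\sigma,r,w)=\sigma k(\sigma,r,w)$. Our standing assumptions are:
\begin{enumerate}[-]
\item $a$ is a bounded Borel function, and $a\ge1$;
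\item $k\ge0$ is a locally bounded Borel function, and $\varphi$ is locally
Lipschitz in $(\sigma,r)$, uniformly in $w$;
\item $k$ is nondecreasing in $\sigma$ and nonincreasing in $r$.
\end{enumerate}

A rocket with exhaust speed $c_e$, maximal thrust $P$ and drag $D(\sigma,r)$ is
described by $m=m_0\exp(-w/c_e)$, $a=P/m$, $\varphi=D/m$. Since $a$ and $k$ may
jump as functions of $w$, multistage rockets are included. The drag need not be
convex, and the density need not be exponential. In the usual test example
(the model of \cite{BMT} with final mass $0.6\,m_0$) one has $a\ge3.5$ and
$\Lambda=\frac12\ln\frac53\approx0.26$.

The question of the maximal height goes back to Goddard \cite{Goddard}. Its
classical treatments \cite{Hamel,TsienEvans,Garfinkel,EwingHas}, and those with
bounded thrust, several stages or limited time \cite{Munick,Shaver,TsioKel},
take the flight to be vertical from the outset. So do Dmitruk and Samylovskiy
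\cite{DS}, whose paper is our starting point. They omit the mass from the
dynamics, list the possible types of extremals in a flat field, and ask about
their optimality, their uniqueness and their dependence on the parameters.
Spatial extremals were described by Bonnans, Martinon and Tr\'elat \cite{BMT},
who left open even the local optimality of a concatenation of bang and singular
arcs. Conjugate points of finite-thrust paths in a central field were studied
by Moyer and Kelley \cite{MoyerKel}.

On a round planet the vertical direction is not automatically the best one.
Horizontal speed relieves the rocket of a part of its weight, and it has been
understood since Oberth \cite{Oberth} that a low, nearly horizontal burn is the
more economical way to gain orbital energy. We know of no earlier theorem
telling when, in the presence of drag and a thrust bound, the vertical problem
gives the true maximal height. We prove the following.
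\begin{enumerate}[1)]
\item If $\Lambda<1$, then under the standing assumptions alone every flight
which is not a vertical ascent is strictly surpassed by a vertical ascent
(Theorem \ref{thMain}). The competing flights may turn, dive and climb again.
\item Let $\Lambda<1$, and let the mass be omitted as in \cite{DS}: $a>1$ is
constant and $k=k(\sigma,r)$. If $k$ is $C^1$ and convex in $\sigma$, there is
exactly one ascending vertical extremal. It is the only solution of
(\ref{probl}), and it is determined by a system of convex constraints (Theorem
\ref{thConvex}).
\item Let $k\equiv0$, $T=\infty$, and let $a\ge4$ be constant. Vertical ascent
reaches the distance $\rho$ with the least fuel if $\rho^2\le a-1$, and loses to
a horizontal start if $\rho^2\ge a+3$ (Theorem \ref{thVac}). In particular,
statement 1) fails for $\Lambda=1.245$.
\end{enumerate}

Statement 2) gives answers, for problem (\ref{probl}), to the questions raised
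in \cite{DS}. Note that \cite{DS} has a fixed final time and no ground, whereas
our rocket stays above the ground and may finish early. The latter amounts to
letting it wait on the launch pad.

\section{Preliminaries}

An admissible process of (\ref{probl}) will be called a \emph{flight}. For a
flight we write
$$
r=|x|,\qquad e=x/r,\qquad y=\dot r=\langle v,e\rangle,\qquad p=|u|,\qquad g=1/r^2 .
$$

\begin{definition}
A flight is \emph{vertical} if $e\equiv e_0$. It is an \emph{ascent} if,
moreover, $y\ge0$ and $u=pe_0$.
\end{definition}

\begin{lemma}\label{lemEnergy}
Along any flight, $|v|^2+2-2/r\le w^2$. In particular, $r<2$ as long as $w<1$.
\end{lemma}

\begin{proof}
Let $E$ be the left-hand side. Since $r\ge1$, we have $|v|^2\le E$, and so
$\dot E=2\langle v,u\rangle-2k|v|^2\le2\dot w\sqrt E$. It remains to use $E(0)=0$.
\end{proof}

We shall compare a flight with an imaginary rocket which burns its fuel at the
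same moments, always thrusts upward, and is held by a ratchet whenever it would
begin to fall.

\begin{definition}
Given a flight and $\eps\ge0$, its \emph{$\eps$-companion} is the solution
$(z,\zeta,\nu)$ on $[0,t_1]$ of the system
\begin{equation}\label{comp}
\begin{gathered}
\dot z=\zeta,\qquad \dot\zeta=p-\varphi(\zeta,z,w)-z^{-2}+\nu,\\
\zeta\ge0,\quad \nu\ge0,\quad \nu\zeta=0,\qquad z(0)=1+\eps,\quad\zeta(0)=0,
\end{gathered}
\end{equation}
where $p(t)$ and $w(t)$ are taken from the flight. For $\eps=0$ we call it the
\emph{companion}.
\end{definition}

System (\ref{comp}) is a reflection problem of Skorokhod \cite{Skor}. It is
equivalent to
$$
\zeta(t)=\xi(t)-\min_{[0,t]}\xi,\qquad
\dot\xi=p-\varphi(\zeta,z,w)-z^{-2},\quad \xi(0)=0,\qquad \dot z=\zeta .
$$
The map $\xi\mapsto\zeta$ is Lipschitz in the uniform norm. Hence Picard
iteration and the Gronwall inequality give a unique solution, and $z,\zeta$
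depend continuously on $\eps$. Almost everywhere on the set $\{\zeta=0\}$ we have
$\dot\zeta=0$, that is, $\nu=z^{-2}-p$. Therefore
\begin{equation}\label{nu}
0\le\nu\le z^{-2}\quad\mbox{a.e.}
\end{equation}
It follows that $0\le\zeta\le w$, so the solution exists on the whole of $[0,t_1]$.

The ratchet can be dispensed with.

\begin{lemma}\label{lemReal}
For the companion of any flight, there is an ascent of duration at most $t_1$
which spends the characteristic velocity $w(t_1)$ and ends at the distance $z(t_1)$.
\end{lemma}

\begin{proof}
Put $\theta=1-\nu z^2\in[0,1]$. Let $\bar p=z^{-2}$ where $\nu>0$, and $\bar p=p$
elsewhere. Since $z\ge1$ and $a\ge1$, we have $0\le\bar p\le a(w)$. Almost
everywhere on $\{\nu>0\}$ we have $\zeta=\dot\zeta=0$ and $p=\theta z^{-2}$. Thus,
almost everywhere on $[0,t_1]$,
$$
\dot z=\theta\zeta,\qquad
\dot\zeta=\theta\bigl(\bar p-\varphi(\zeta,z,w)-z^{-2}\bigr),\qquad
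\dot w=\theta\bar p .
$$
In the new time $\int_0^t\theta\,dt$ these are the equations of an ascent with
the control $\bar p$.
\end{proof}

\section{Comparison of a flight with its companion}

We are going to show that a flight with $w(t_1)<1$ never rises above its
companion. To see the idea, take a flat planet without air. There
$|v+te|\le w$, while the vertical rocket has the speed $w-t$. So $v$ lies in a
ball whose centre is shifted downward and whose top point is the vertical
velocity. We keep such a ball on the round planet, but choose its shift and
radius differently.

For $0<n<1$ put
\begin{equation}\label{sj}
s=\frac{1-n^2}{2n},\qquad j=\frac{1+n^2}{2n}.
\end{equation}
Then
\begin{equation}\label{ident}
j-s=n,\qquad j+s=\frac1n,\qquad j^2-s^2=1,\qquad \frac{ds}{dn}=-\frac jn .
\end{equation}
The sphere $|v+se|=j$ has the top point $ne$, and it passes through all
horizontal unit vectors, that is, through all circular velocities. The next
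lemma contains what we need to know about these spheres.

\begin{lemma}\label{lemAlg}
Let $0<n<1$, $1\le r\le2$, $\beta\ge0$, and let vectors $v,e$ with $|e|=1$ satisfy
$$
J:=|v+se|=j-\beta>0,\qquad |v|^2+2-2/r\le(1-\beta)^2 .
$$
Put $y=\langle v,e\rangle$, $\;c=(y+s)/J$ and $M=1-(1-c)j/n$. Then
$$
0\le M\le1,\qquad rsnJ(1+c)\le s+MJ .
$$
\end{lemma}

\begin{proof}
As $|c|\le1$, we have $M\le1$. By the hypotheses and (\ref{ident}),
$$
2sy=(j-\beta)^2-s^2-|v|^2\ \ge\ 2\beta(1-j)+2(1-1/r).
$$
Hence the number $Q=jy+s\beta$ satisfies
\begin{equation}\label{Q}
sQ\ \ge\ j(1-1/r)+\beta(j-1)\ \ge\ j(r-1)/r\ \ge\ 0 .
\end{equation}
On the other hand,
$$
nJM=nJ-j(J-y-s)=jy+s(j-J)=Q,
$$
which gives $M\ge0$. Next, $J(1+c)=1/n+y-\beta\le1/n+Q/j$, and so
$$
s+MJ-rsnJ(1+c)\ \ge\ -(r-1)s+Q\Bigl(\frac1n-\frac{rsn}{j}\Bigr).
$$
Since $rsn=r(1-n^2)/2\le1$, we have $1/n\ge rs$. The last bracket is therefore
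at least $rs(1-n/j)=rs^2/j$, and the right-hand side is nonnegative by (\ref{Q}).
\end{proof}

Now fix a flight with $w(t_1)<1$. Choose $\ell\in\,]w(t_1),1[$ and put
$$
b(t)=\ell-w(t),\qquad b_0=b(t_1)>0 .
$$
Take an $\eps$-companion with $\ell^2+2\eps<1$, and write
$\bar\varphi=\varphi(\zeta,z,w)$. By (\ref{comp}) and (\ref{nu}),
\begin{equation}\label{compEn}
\frac12\,\frac{d}{dt}\Bigl((\zeta+b)^2-\frac2z\Bigr)
=-b\,(z^{-2}-\nu)-(\zeta+b)\bar\varphi\ \le\ 0 .
\end{equation}
On any interval $[0,t']$ where $z\ge r$ we define
\begin{equation}\label{n}
n(t)=\sqrt{(\zeta+b)^2+2/r-2/z}\,.
\end{equation}
Then $b_0\le\zeta+b\le n$, and $n^2\le\ell^2+2\eps<1$ by (\ref{compEn}). Thus
(\ref{sj}) defines positive Lipschitz functions $s(t)$ and $j(t)$.

\begin{lemma}\label{lemBall}
If $z\ge r$ on $[0,t']$, then $|v+se|\le j-b$ on $[0,t']$.
\end{lemma}

\begin{proof}
Let $J=|v+se|$ and $G=J-j+b$. The function $G$ is Lipschitz, and
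$G(0)=b(0)-n(0)\le0$. By the Gronwall inequality, it suffices to prove that
$\dot G\le G/b_0$ almost everywhere on the set $\{0<G<b_0\}$.

At a point of this set put $\beta=b-G\in\,]0,b[$. Then $J=j-\beta$, and
\begin{equation}\label{speed}
0\le\zeta\le n-b<n-\beta=J-s\le|v| .
\end{equation}
Also $w=\ell-b\le1-\beta$. In view of Lemma \ref{lemEnergy}, Lemma \ref{lemAlg}
applies, and we use its notation $c$, $M$.

We have $\dot e=(v-ye)/r$, $\;|v-ye|^2=J^2(1-c^2)$ and
$\langle v+se,v\rangle=J(J-sc)$. Hence, with $k=k(|v|,r,w)$,
$$
\dot J\ \le\ p-k(J-sc)-gc+c\,\dot s+\frac{sJ(1-c^2)}{r}.
$$
Since $\dot b=-p$, $\;j=n+s$ and $\dot s=-j\dot n/n$, this gives
\begin{equation}\label{G1}
\dot G\ \le\ -k(J-sc)-gc+\frac{sJ(1-c^2)}{r}-M\dot n .
\end{equation}
From (\ref{compEn}), (\ref{n}) and $z\ge r$ we get
$$
-n\dot n=gy+b\,(z^{-2}-\nu)+(\zeta+b)\bar\varphi\ \le\ g(y+b)+n\bar\varphi .
$$
By (\ref{speed}) the companion is slower than the flight, and it is not lower.
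The monotonicity of $k$ therefore yields
$$
M\bar\varphi\le\bar\varphi=k(\zeta,z,w)\,\zeta\le k\,(J-s)\le k\,(J-sc).
$$
So the resistance can be dropped from (\ref{G1}):
$$
\dot G\ \le\ -gc+\frac{sJ(1-c^2)}{r}+\frac{Mg(y+b)}{n}.
$$
Substituting $y+b=n-J(1-c)+G$ and $M-c=-(1-c)s/n$, we arrive at
$$
\dot G\ \le\ \frac{g(1-c)}{n}\Bigl(rsnJ(1+c)-s-MJ\Bigr)+\frac{Mg}{n}\,G .
$$
The first term is nonpositive by Lemma \ref{lemAlg}, and $Mg/n\le1/b_0$.
\end{proof}

\begin{prop}\label{propComp}
If $w(t_1)<1$, then a flight and its companion satisfy $r(t)\le z(t)$ on
$[0,t_1]$. If $r(t_1)=z(t_1)$, the flight is an ascent.
\end{prop}

\begin{proof}
In the situation of Lemma \ref{lemBall} we have $J-s\le n-b$, while
$$
n-(\zeta+b)=\frac{2(z-r)}{rz\,(n+\zeta+b)}\le\frac{z-r}{b_0}.
$$
Consequently,
\begin{equation}\label{lead}
\frac{d}{dt}(z-r)+\frac{z-r}{b_0}\ \ge\ |v+se|-(y+s)\ \ge\ 0 .
\end{equation}
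For small $\eps>0$ this shows that $z-r\ge\eps\exp(-t/b_0)$ on every interval
$[0,t']$ where $z\ge r$. Hence $z-r$ has no first zero, and $z>r$ on $[0,t_1]$.
Letting $\eps\to0$, we obtain $z\ge r$ for the companion. So (\ref{lead}) holds
on $[0,t_1]$ for $\eps=0$ as well.

Let $z(t_1)=r(t_1)$. The function $(z-r)\exp(t/b_0)$ is nondecreasing and vanishes
at both ends, so $z\equiv r$. Then (\ref{lead}) gives $|v+se|=y+s$. This means that
$v$ is parallel to $e$, whence $e\equiv e_0$ and $v=\zeta e_0$. Comparing
(\ref{probl}) with (\ref{comp}), we find $u=(p+\nu)e_0$. As $|u|=p$, it follows
that $u=pe_0$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thMain}
Let the standing assumptions hold and $\Lambda<1$. For every flight which is
not an ascent, there is an ascent which spends the same characteristic velocity,
lasts no longer, and ends strictly higher. Hence the supremum in problem
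(\ref{probl}) equals the supremum over ascents, and every optimal flight is an
ascent. If $a$ and $k$ are continuous, an optimal flight exists.
\end{theorem}

\begin{proof}
The first two assertions follow from Proposition \ref{propComp} and Lemma
\ref{lemReal}. Along an ascent $r<2$, so $0\le y\le\Lambda-t/4$ and $t_1<4$.
The equations of ascents are affine in the scalar control $p\in[0,a(w)]$, and
all constraints are closed. By Filippov's existence theorem there is a highest
ascent, and it is optimal among all flights.
\end{proof}

\begin{rem}
The theorem compares height, time and fuel at once. So, for $\Lambda<1$, one may
also restrict attention to ascents when minimizing the time or the fuel needed
to reach a given height.
\end{rem}

\section{Maximum principle for the simplified model}

In this section and the next one we omit the mass from the dynamics, following
\cite{DS}. In addition to the standing assumptions, we suppose that
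\begin{equation}\label{simpl}
\Lambda<1,\qquad a=\mathrm{const}>1,\qquad
k=k(\sigma,r)\ \mbox{ is $C^1$ and convex in }\sigma .
\end{equation}
An example is $\varphi=k_0(r)\sigma+k_1(r)\sigma^2$ with arbitrary nonincreasing
$C^1$ functions $k_0,k_1\ge0$. The Pontryagin function of the vertical motion,
with the speed $\sigma=\dot r$, is
$$
H=\eta\,\sigma+\psi\,\bigl(p-\varphi(\sigma,r)-r^{-2}\bigr)-\alpha p .
$$

\begin{definition}
An ascent with $t_1>0$ is an \emph{extremal} if there are numbers
$\alpha,\lambda\ge0$ and $C^1$ functions $\eta(t),\psi(t)$ satisfying
\begin{enumerate}[(a)]
\item complementary slackness: $\alpha=0$ if $w(t_1)<\Lambda$, and $\lambda=0$
if $t_1<T$;
\item the adjoint equations
$\;\dot\eta=\psi\,(\varphi_r-2r^{-3})$, $\;\dot\psi=-\eta+\psi\varphi_\sigma$;
\item the transversality conditions $\;\eta(t_1)=1$, $\;\psi(t_1)=0$;
\item the maximality condition: for almost all $t$ the control $p(t)$ maximizes
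$H$ over $[0,a]$, and the maximum equals $\lambda$.
\end{enumerate}
\end{definition}

The constraints $r\ge1$ and $\sigma\ge0$ carry no multipliers here, and the
multiplier of the cost equals one. This needs a justification.

\begin{prop}\label{propMP}
Under (\ref{simpl}), every optimal flight is an extremal.
\end{prop}

\begin{proof}
An optimal flight is an ascent by Theorem \ref{thMain}, and $r(t_1)>1$ since
$a>1$. It leaves the ground at once. Indeed, an initial interval of hovering at
$r=1$ could be deleted, and a part of the time and fuel saved could be spent on
full thrust at the end, which would increase the height.

Extend $\varphi$ to $\sigma<0$ as an odd function; it remains $C^1$. For
$0<t_0<t_1$, the part of the flight on $[t_0,t_1]$ is optimal among the vertical
motions with $0\le p\le a$ and the same state at $t_0$, and the constraint
$r\ge1$ is inactive on it. The maximum principle gives (a)--(d) on $[t_0,t_1]$,
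with $\eta(t_1)=\alpha_0\ge0$ in place of $\eta(t_1)=1$ and with
$\alpha_0+\alpha+\lambda=1$. Taking a limit point of these triples as $t_0\to0$,
we get the same conditions on $[0,t_1]$.

If $\alpha_0=0$, then $\eta=\psi=0$. Condition (d) then gives $\lambda=0$, so
$\alpha=1$ and $p=0$, contrary to (a). Hence we may divide by $\alpha_0$.
\end{proof}

\section{Sufficiency of the maximum principle}

We do not need to know the number or the order of the arcs of an extremal.
Everything follows from the sign of the function
$$
N(t)=\lambda+\psi/r^2-a\,(\psi-\alpha)^+ .
$$
Condition (d) and continuity give $\eta\sigma-\psi\varphi=N$ for all $t$.
Together with (b), this yields
\begin{equation}\label{psidot}
\sigma\dot\psi=\psi\,\sigma^2k_\sigma-N .
\end{equation}

\begin{lemma}\label{lemN}
Along any extremal, $\psi>0$, $\sigma>0$ and $N>0$ on $]0,t_1[$.
\end{lemma}

\begin{proof}
For $\psi$ we argue as in \cite[Proposition 4.1]{DS}. Since $\dot\psi(t_1)=-1$,
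the function $\psi$ is positive just before $t_1$. Suppose it has a last zero
$t'<t_1$. As $\varphi_r\le0$, we have $\dot\eta<0$ on $]t',t_1[$. Hence
$\dot\psi(t')=-\eta(t')<-1$, which is impossible.

It follows that $\psi>\alpha$ at every interior point where $N\le0$. If
$\sigma(t')=0$ at an interior point, then $N(t')=0$. So $p=a$ and $\dot\sigma>0$
near $t'$, and $\sigma<0$ just before $t'$, a contradiction.

Finally, at an interior point where $N\le0$ we have $\dot\psi\ge0$ by
(\ref{psidot}), and therefore
$$
\dot N=-(a-r^{-2})\,\dot\psi-2\psi\sigma/r^3<0 .
$$
After such a point $N$ would stay negative and decrease up to $t_1$. But
$N(t_1)=\lambda\ge0$.
\end{proof}

Now take $r$ as the independent variable, and denote $d/dr$ by a prime. For
$\rho>1$ let $K(\rho)$ be the set of triples $(\sigma,f,\tau)$ on $[1,\rho]$, with
$\sigma$ absolutely continuous and $f,\tau$ integrable, such that
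\begin{equation}\label{K}
\begin{gathered}
\sigma'+k(\sigma,r)+\tau/r^2\le f,\qquad 0\le f\le a\tau,\qquad
\sigma\ge0,\quad\sigma\tau\ge1\quad\mbox{a.e.},\\
\sigma(1)=0,\qquad \int_1^\rho f\,dr\le\Lambda,\qquad \int_1^\rho\tau\,dr\le T .
\end{gathered}
\end{equation}
This set is convex. Every ascent ending at $\rho$ gives an element of $K(\rho)$,
which we call its \emph{profile}: $\sigma$ is its speed, $\tau=1/\sigma$ and
$f=p/\sigma$. This is the change of variable $dr=\sigma\,dt$. The set of times
where $\sigma=0$ is simply lost in it, which does no harm because $\dot\sigma=0$
almost everywhere on that set.

The set $K(\rho)$ also admits triples with $\sigma\tau>1$, which describe no
motion. We show that this relaxation gains no height. The argument is of the
Arrow type \cite{SeierSyd}. Distance is the customary independent variable in
train control \cite{Khmel}, and exact convex relaxations of a different
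constraint are used for rocket landing \cite{AcikPloen}.

\begin{lemma}\label{lemK}
If an extremal ends at the distance $\hat\rho$, then $K(\hat\rho)$ consists of its
profile alone, and $K(\rho)$ is empty for $\rho>\hat\rho$.
\end{lemma}

\begin{proof}
Let $(\hat\sigma,\hat f,\hat\tau)$ be the profile. By Lemma \ref{lemN} we may regard
$\psi$ and $N$ as functions of $r$. The function $\psi$ is absolutely continuous,
since $\int|\psi'|\,dr=\int|\dot\psi|\,dt$. By (\ref{psidot}),
\begin{equation}\label{stat}
\psi'=\psi\,k_\sigma(\hat\sigma,r)-N/\hat\sigma^2,\qquad \psi(\hat\rho)=0 .
\end{equation}
For any $(\sigma,f,\tau)\in K(\hat\rho)$,
\begin{equation}\label{chain}
\begin{aligned}
\alpha f+\lambda\tau
&\ge\psi f+\bigl(\lambda-a(\psi-\alpha)^+\bigr)\tau\\
&\ge\psi\,\bigl(\sigma'+k(\sigma,r)\bigr)+N\tau
\ \ge\ \psi\,\bigl(\sigma'+k(\sigma,r)\bigr)+N/\sigma .
\end{aligned}
\end{equation}
We integrate by parts and recall that $t_1=T$ if $\lambda>0$. This gives
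\begin{equation}\label{chain2}
\alpha\Lambda+\lambda t_1\ \ge\ \int_1^{\hat\rho}(\alpha f+\lambda\tau)\,dr\ \ge\
\int_1^{\hat\rho}\Bigl(-\psi'\sigma+\psi k(\sigma,r)+\frac N\sigma\Bigr)dr .
\end{equation}
For the profile of the extremal, all inequalities in (\ref{chain}) and
(\ref{chain2}) are equalities, by (a) and (d). By Lemma \ref{lemN} the last
integrand is strictly convex in $\sigma>0$, and by (\ref{stat}) its minimum is at
$\hat\sigma$. Hence $\sigma=\hat\sigma$, and equalities hold in (\ref{chain}). Since
$N>0$ and $\psi>0$, they give $\tau=\hat\tau$ and $f=\hat f$.

Suppose now that $(\sigma,f,\tau)\in K(\rho)$ with $\rho>\hat\rho$. On
$[1,\hat\rho]$ this triple must coincide with the profile. Note that
$\lambda=N(\hat\rho)=\hat\sigma(\hat\rho)$ by (c). If $\lambda>0$, then
$\int_1^{\hat\rho}\tau\,dr=T$, which is impossible because $\tau>0$ beyond
$\hat\rho$. If $\lambda=0$, the extremal ends with zero speed. Then $\alpha>0$, for
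otherwise $p\equiv a$ and the speed could not return to zero. Thus
$\int_1^{\hat\rho}f\,dr=\Lambda$, so $f=0$ and $\sigma'<0$ beyond $\hat\rho$. This
contradicts $\sigma(\hat\rho)=0$ and $\sigma\ge0$.
\end{proof}

\begin{theorem}\label{thConvex}
Let the standing assumptions and (\ref{simpl}) hold. Then there is exactly one
extremal ascent, and it is the only solution of the spatial problem
(\ref{probl}). A distance $\rho>1$ can be reached by some flight if and only if
the convex set $K(\rho)$ is nonempty. In particular, the pairs
$(\Lambda,T)\in\,]0,1[\,\times\,]0,\infty[$ which allow a given distance to be
reached form a convex set.
\end{theorem}

\begin{proof}
An optimal flight exists by Theorem \ref{thMain}, and every optimal flight is an
extremal by Proposition \ref{propMP}. By Lemma \ref{lemK} no ascent goes higher
than a given extremal, so by Theorem \ref{thMain} every extremal is optimal. All
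extremals therefore end at the same distance $\hat\rho$, and they have the same
profile by Lemma \ref{lemK}. Their speed is positive inside the time interval,
so the profile determines the motion through $t=\int_1^r\hat\tau\,dr$.

The set $K(\rho)$ is nonempty for $\rho\le\hat\rho$, by restriction, and empty for
$\rho>\hat\rho$. The last assertion holds because the constraints (\ref{K}) are
jointly convex in $(\sigma,f,\tau,\Lambda,T)$.
\end{proof}

\begin{rem}
For $\varphi=k_0(r)\sigma+k_1(r)\sigma^2$ all the constraints (\ref{K}) are linear,
except for the second-order cone constraint $\sigma\ge0$, $\sigma\tau\ge1$.
\end{rem}

\section{Case of a planet without atmosphere}

We now go beyond the circular speed and find where vertical flight stops being
optimal. Let $k\equiv0$, $T=\infty$, and let $a\ge4$ be constant. We fix $\rho>1$,
drop the bound $\Lambda$, and minimize the characteristic velocity needed to reach
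the distance $\rho$. Every flight is stopped when it first gets there. Put
$$
h=r-1,\qquad U=1-1/r,\qquad v_\perp=v-ye,\qquad q=|v_\perp|,\qquad L=rq .
$$
The equations of motion give
\begin{equation}\label{polar}
\dot y=\langle u,e\rangle-\frac1{r^2}+\frac{L^2}{r^3},\qquad
\frac{d}{dt}L^2=2r^2\langle v_\perp,u\rangle .
\end{equation}

\subsection{A bound for the radial speed}

Close to the ground the radial speed cannot be large. A rising rocket has had no
room to gain it, and a falling one would have no room to lose it.

\begin{lemma}\label{lemRad}
Consider a flight reaching the distance $\rho$. If $\rho^2\le a-1$, then
\begin{equation}\label{rad}
y^2+2U\le2ah+4hrq^2\qquad\mbox{whenever}\quad ah\le1-1/\rho .
\end{equation}
For a vertical flight, (\ref{rad}) holds for any $\rho>1$.
\end{lemma}

\begin{proof}
We have to show that $\Phi=y^2+2U-2ah-4UL^2\le0$. This is true when $y=0$, since
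$U\le h$. If $y>0$, go back to the last moment when $y=0$. If $y<0$, go forward
to the next such moment, which exists because the flight reaches $\rho$, and
reverse the time; in vacuum this preserves the equations for $x$ and $v$. In both
cases we get an arc with $y>0$ and $ah\le1-1/\rho$ which starts with $\Phi\le0$.
It suffices to check that $\dot\Phi\le0$ on this arc wherever $\Phi>0$.

By (\ref{polar}),
$$
\dot\Phi=\langle 2ye-8Ur^2v_\perp,\,u\rangle-2ay+\frac{2yL^2}{r^3}-\frac{4yL^2}{r^2}.
$$
The first term is at most $2a\sqrt{y^2+16h^2L^2}\le2ay+16ah^2L^2/y$. Hence
$$
\dot\Phi\le2yL^2\Bigl(\frac{8ah^2}{y^2}-\frac1{r^2}\Bigr).
$$
For a vertical flight $L=0$, and we are done. In general, $\Phi>0$ implies
$y^2>2(a-1)h$, so we need $4ahr^2\le a-1$. As $r\le5/4$ and
$(\rho-1)/\rho^3\le4/27$, we indeed have
$$
4ahr^2\le\tfrac{25}4\,(1-1/\rho)\le\rho^2\le a-1 . \qedhere
$$
\end{proof}

\subsection{The critical height}

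Define
$$
F(W)=\sqrt{1-\frac1{a+W^2/2}}\,,\qquad W_\rho=\sqrt{2-\frac2\rho}\,,\qquad
\Lambda_\rho=\int_0^{W_\rho}\frac{dW}{F(W)} .
$$

\begin{theorem}\label{thVac}
Let $k\equiv0$, $T=\infty$, $a=\mathrm{const}\ge4$ and $\rho>1$. The least
characteristic velocity of a vertical flight reaching $\rho$ is $\Lambda_\rho$. It is
attained by full thrust followed by coasting. Moreover:
\begin{enumerate}[1)]
\item if $\rho^2\le a-1$, every nonvertical flight reaching $\rho$ spends more
than $\Lambda_\rho$;
\item if $\rho^2\ge a+3$, some flight which starts horizontally reaches $\rho$ and
spends less than $\Lambda_\rho$.
\end{enumerate}
\end{theorem}

\begin{proof}
Along a flight put $\gamma=1-r^2/\rho^2\in[0,1[$, and define $W\ge0$ by
$$
W^2=y^2+\gamma q^2+2U=|v|^2+2U-L^2/\rho^2 .
$$
By (\ref{polar}), $\frac{d}{dt}W^2=2\langle ye+\gamma v_\perp,u\rangle$. So $W$ is
Lipschitz, and
\begin{equation}\label{Wdot}
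W\dot W\le p\sqrt{y^2+\gamma^2q^2}.
\end{equation}
We have $W=0$ at the start and $W\ge W_\rho$ at the end. Let $t_*$ be the first
moment when $W=W_\rho$. On $[0,t_*[$ put $\bar r=1+W^2/(2a)$. Then
$W^2F(W)^2=W^2-2(1-1/\bar r)$, whence
\begin{equation}\label{defect}
W^2F(W)^2-(y^2+\gamma^2q^2)=\gamma(1-\gamma)q^2-\frac{2(\bar r-r)}{r\bar r}.
\end{equation}

Suppose that the flight is vertical or that $\rho^2\le a-1$. We claim that
(\ref{defect}) is nonnegative, and positive when $q>0$. This is clear if
$r\ge\bar r$. Let $r<\bar r$. Then $ah<W^2/2\le1-1/\rho$, and Lemma \ref{lemRad}
gives
\begin{equation}\label{lag}
2a(\bar r-r)=W^2-2ah\le(\gamma+4hr)q^2 .
\end{equation}
Thus $q>0$, so the flight is not vertical and $\rho^2\le a-1$. From
$\ln r\le h\le\frac14\ln\rho$ we get $r^2\le\rho$, and hence
$$
\frac{4h}{\rho^2-r^2}\le\frac{4h}{\rho(\rho-1)}\le\frac4{a\rho^2}\le\frac1{\rho^2}.
$$
Using also $1+4hr\le r^4$, we find
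$$
1+\frac{4hr}{\gamma}=1+4hr+\frac{4hr^3}{\rho^2-r^2}
\le r^4\Bigl(1+\frac1{\rho^2}\Bigr)\le\frac{ar^4}{\rho^2}=ar^2(1-\gamma).
$$
Together with (\ref{lag}) this gives $2(\bar r-r)/r^2\le\gamma(1-\gamma)q^2$. Since
$r\bar r>r^2$, the claim follows.

By (\ref{Wdot}) and the claim, $\dot W\le pF(W)$ almost everywhere on $[0,t_*]$,
and the inequality is strict where $pq>0$. Therefore $w(t_1)\ge\Lambda_\rho$.
Equality requires $pq=0$ almost everywhere on $[0,t_*]$ and $p=0$ afterwards. By
(\ref{polar}) we then have $L\equiv0$, that is, the flight is vertical.

On the full-thrust ascent $y^2+2U=2ah$, so $r=\bar r$ and $\dot W=aF(W)$. If the
engine is shut off when $W=W_\rho$, the rocket has spent $\Lambda_\rho$ and coasts
exactly to $\rho$. This proves the first assertion and 1).

To prove 2), accelerate along a great circle of the sphere $r=1$, taking
$|u|=a$ and $\langle u,e\rangle=1-q^2$. As long as $q^2\le2$,
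$$
\dot q=\sqrt{a^2-(1-q^2)^2}\ \ge\ \sqrt{a^2-1}.
$$
Shut the engine off when $q^2=2\rho/(1+\rho)$. The rocket is then on the Kepler
ellipse with pericentre distance $1$ and apocentre distance $\rho$. Let $w_1$ be the
characteristic velocity spent. Since $F^2\le a/(a+1)$ on $[0,W_\rho]$, we have
\begin{equation}\label{two}
w_1^2\le\frac{2\rho}{1+\rho}\cdot\frac{a^2}{a^2-1}\,,\qquad
\Lambda_\rho^2\ge\frac{2(\rho-1)}{\rho}\cdot\frac{a+1}{a}.
\end{equation}
The first bound is smaller than the second if and only if
$(\rho^2-1)(a^2-a-1)>a^3$. For $\rho^2\ge a+3$ the left-hand side is at least
$a^3+a^2-3a-2$, which exceeds $a^3$ because $a\ge4$.
\end{proof}

\begin{rem}\label{remSharp}
For $a=4$ and $\rho=\sqrt7$, the bounds (\ref{two}) give $w_1^2<1.549$ and
$\Lambda_\rho^2>1.555$, while $1.245^2=1.550025$. So with $\Lambda=1.245$ a
horizontal start reaches a height which no vertical flight reaches. The
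condition $\Lambda<1$ of Theorem \ref{thMain} therefore cannot be replaced by
$\Lambda<1.25$. In particular, it is not enough to stay below the escape speed
$\sqrt2$.
\end{rem}

\section{Conclusion}

Under the standing assumptions, the restriction of the Goddard problem to
vertical ascents loses nothing as long as the characteristic velocity is below
the circular speed. This holds with variable mass, several stages, nonconvex
drag and a time limit. In the simplified model (\ref{simpl}) the maximum
principle for ascents is both necessary and sufficient for optimality among all
spatial flights, and the optimal flight is unique. In vacuum, with free time and
a constant bound $a\ge4$, vertical flight loses its optimality between the
distances $\sqrt{a-1}$ and $\sqrt{a+3}$.

We have not found the largest constant which can replace $1$ in Theorem
\ref{thMain}; by Remark \ref{remSharp} it does not exceed $1.245$. Nor do we
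know whether vertical flight remains optimal for $\rho^2\le a-1$ when an
atmosphere is added. Lift and the rotation of the planet lie outside our model.

\end{document}
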